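\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Gaussian martingale inequality by extremal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Fan's Bernstein type inequality for martingales, with the same hypothesis and the same constants. The original proof rests on Rio's sharp moment inequality. We instead put weights on the martingale differences, choose the worst weights, and apply the mean value theorem to the last one that is not zero. The only estimate needed in this step is the arithmetic-geometric mean inequality. The same argument improves the decay rate in an exponential bound of Rio.
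\end{abstract}

\begin{keyword}
martingales; concentration inequalities; Bernstein's inequality; Rio's inequality; Lagrange multipliers
\MSC Primary 60G42; 60E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Concentration inequalities bound the tails of a sum in terms of the size of its terms. Let $S_n=X_1+\dots+X_n$ be a sum of bounded martingale differences. The inequality of Azuma \cite{A67} and Hoeffding \cite{H63} measures this size by $\sum_i\|X_i\|_\infty^2$, and that of Freedman \cite{F75} by an upper bound on the sum of the conditional variances. Both quantities can be much larger than $\Var(S_n)$, which is what appears in Bernstein's inequality \cite{B46} for independent terms.

Fan \cite[Theorem 2.1]{Fan} showed that the variance can also be used for martingales. Under the moment condition (\ref{cond}) below, with parameter $\epsilon$, his theorem gives, for $x>0$,
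\[
\PP\big(S_n\ge x\big)\le\exp\bigg\{-\frac{x^2}{2\big(\Var(S_n)+\epsilon x\sqrt n\,\big)}\bigg\}.
\]
The difficulty lies in the estimate
\begin{equation}\label{key}
\E\bigg[\Big|\frac{S_n}{\sqrt n}\Big|^p\bigg]\le\frac{(p-1)^{p/2}}{n}\sum_{i=1}^n\E[|X_i|^p],\qquad p\ge2,
\end{equation}
after which Bernstein's classical method applies. Fan obtains (\ref{key}) by combining the power mean inequality with Rio's inequality \cite[Theorem 2.1]{R09},
\begin{equation}\label{rio}
\|S_n\|_p^2\le(p-1)\sum_{i=1}^n\|X_i\|_p^2 .
\end{equation}

The proofs of (\ref{rio}) known to us all iterate the one-step bound
\begin{equation}\label{step}
\|S_j\|_p^2\le\|S_{j-1}\|_p^2+(p-1)\|X_j\|_p^2 .
\end{equation}
Rio proves (\ref{step}) by solving a nonlinear integral inequality; see also Dedecker and Merlev\`ede \cite{DM15}, Pleis and R\"o{\ss}ler \cite{PR20}, and the earlier work of Zakai \cite{Z67} on stochastic integrals. Ricard and Xu \cite{RX16} derive it from a sharp convexity inequality of the type of Ball, Carlen and Lieb \cite{BCL94}. The shortest route we know follows Pinelis \cite[Propositions 2.1 and 2.5]{P94}: one computes the second derivative of $r\mapsto\|S_{j-1}+rX_j\|_p^2$, treating zeros of the norm separately, bounds it by H\"older's inequality, and integrates twice.

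In this paper we prove (\ref{key}) directly, without (\ref{rio}), (\ref{step}) or the power mean inequality. We replace the equal weights $1/\sqrt n$ by a vector in the unit ball, and maximize the difference between the two sides. At a maximum point, the Lagrange multiplier can be computed in two ways: from homogeneity, and from the last nonzero weight, where the martingale property is available. Comparing the two values gives (\ref{key}).

Optimizing over weights is a familiar device for sums of independent signs, where symmetry identifies the best weights; see Eaton \cite{E70} and, more recently, Karagulyan \cite{K24}. Here there is no symmetry, and the best weights are never identified. We have not seen the argument with the last nonzero weight elsewhere.

Section \ref{sec21} contains the whole proof of Fan's theorem. Section \ref{sec22}, which is not needed for that proof, gives a second use of the method.

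\section{Martingale inequalities by extremal weights}

Let $(X_i,\mathcal F_i)_{i=1,\dots,n}$ be real, square integrable martingale differences. Thus $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$, each $X_i$ is $\mathcal F_i$-measurable, and $\E[X_i|\mathcal F_{i-1}]=0$. Put
\[
S_k=\sum_{i=1}^kX_i,\qquad \sigma^2=\frac1n\Var(S_n)=\frac1n\sum_{i=1}^n\E[X_i^2].
\]
We exclude the case $\sigma=0$, in which every $X_i$ vanishes. For $c\in\mathbf R^n$, we write $|c|$ for the Euclidean norm and $c\cdot X=\sum_ic_iX_i$.

\subsection{Gaussian inequality under a Bernstein type condition}\label{sec21}

Fan's hypothesis is that, for some $\epsilon>0$ which is allowed to depend on $n$,
\begin{equation}\label{cond}
\sum_{i=1}^n\E[|X_i|^k]\le\frac12\,\frac{k!\,\epsilon^{k-2}}{(k-1)^{k/2}}\sum_{i=1}^n\E[X_i^2]
\qquad\text{for all integers }k\ge2 .
\end{equation}
We begin with the weighted form of (\ref{key}).

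\begin{proposition}\label{prop}
Let $p\ge2$, and suppose that $\E[|X_i|^p]<\infty$ for all $i$. Then, whenever $|c|\le1$,
\begin{equation}\label{weighted}
\E[|c\cdot X|^p]\le(p-1)^{p/2}\sum_{i=1}^nc_i^2\,\E[|X_i|^p].
\end{equation}
\end{proposition}

\noindent\emph{Proof.}
Call the left side $F(c)$ and the right side $G(c)$, and put $H=F-G$. Since $y\mapsto|y|^p$ is $C^2$, so is $H$, and we may differentiate twice under the expectation: locally in $c$, the integrands are dominated by a multiple of $\sum_i|X_i|^p$.

Let $c$ maximize $H$ on the closed unit ball. We must show that $H(c)\le0$, so we may assume $c\ne0$. The gradient $\nabla H(c)$ is zero if $|c|<1$ and parallel to $c$ if $|c|=1$. In both cases $\nabla H(c)=\mu c$, where, by the homogeneity of $F$ and $G$,
\begin{equation}\label{first}
\mu=c\cdot\nabla H(c)=pF(c)-2G(c).
\end{equation}

Let $j$ be the last index with $c_j\ne0$, and let $a=(c_1,\dots,c_{j-1},0,\dots,0)$. As $a\cdot X$ is $\mathcal F_{j-1}$-measurable,
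\[
\partial_jH(a)=p\,\E\big[|a\cdot X|^{p-2}(a\cdot X)X_j\big]=0,
\qquad\text{whereas}\qquad \partial_jH(c)=\mu c_j .
\]
By the mean value theorem, $\mu=\partial_j^2H(b)$ for some $b$ on the segment from $a$ to $c$. Writing $Y=\sqrt{p-1}\,|X_j|$, we get
\begin{equation}\label{second}
\mu=\E\big[p\,|b\cdot X|^{p-2}Y^2-2Y^p\big]\le(p-2)F(b)\le(p-2)F(c).
\end{equation}
The first inequality is the arithmetic-geometric mean inequality $pu^{p-2}v^2\le(p-2)u^p+2v^p$ for $u,v\ge0$. The second holds because $F=H+G$, $H(b)\le H(c)$ and $G(b)\le G(c)$. Comparing (\ref{first}) with (\ref{second}) gives $F(c)\le G(c)$. \hfill$\Box$

\medskip

The following is Theorem 2.1 of \cite{Fan}.

\begin{theorem}[Fan]\label{main}
Under (\ref{cond}), we have, for $0\le t<\epsilon^{-1}$,
\begin{equation}\label{mgf}
\E\bigg[\exp\bigg\{t\frac{S_n}{\sqrt n}\bigg\}\bigg]\le\exp\bigg\{\frac{t^2\sigma^2}{2(1-t\epsilon)}\bigg\},
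\end{equation}
and, for $x>0$,
\begin{align}
\PP\Big(\max_{1\le k\le n}S_k\ge x\sqrt{\Var(S_n)}\Big)
&\le\exp\bigg\{-\frac{x^2}{1+\sqrt{1+2x\epsilon/\sigma}+x\epsilon/\sigma}\bigg\}\label{tail1}\\
&\le\exp\bigg\{-\frac{x^2}{2(1+x\epsilon/\sigma)}\bigg\}.\label{tail2}
\end{align}
The martingale $(-S_k)$ satisfies these three bounds as well.
\end{theorem}

\begin{remark}
We compare the present proof with the earlier ones.
\begin{enumerate}
\item The earlier proofs pass from moments to squared $L^p$ norms, integrate a differential or integral inequality to reach (\ref{step}), iterate over $j$, and return to moments by the power mean inequality. Here these four steps are replaced by the comparison of (\ref{first}) and (\ref{second}) at one point.

\item Two ingredients are shared with \cite{P94,R09}: the martingale property makes a first derivative vanish, and the factor $p-1$ comes from the second derivative of $|y|^p$. The passage below from (\ref{key}) to the theorem is Bernstein's method, as in \cite{Fan}.

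\item What is new in Proposition \ref{prop} is its proof. The statement follows from (\ref{rio}) and Jensen's inequality. Conversely, it gives (\ref{rio}) with its sharp constant: discard the null differences, and apply (\ref{weighted}) to $X_i/\|X_i\|_p$ with the unit vector $c$ proportional to $(\|X_i\|_p)_i$.
\end{enumerate}
\end{remark}

\noindent\emph{Proof of Theorem \ref{main}.}
Proposition \ref{prop} with $c_i=1/\sqrt n$ is (\ref{key}). Hence (\ref{cond}) gives $\E[|S_n/\sqrt n|^k]\le\frac12k!\,\epsilon^{k-2}\sigma^2$ for $k\ge2$. Since $e^y\le1+y+\sum_{k\ge2}|y|^k/k!$ and $\E[S_n]=0$,
\[
\E\big[e^{tS_n/\sqrt n}\big]\le1+\frac{\sigma^2}{2}\sum_{k\ge2}t^k\epsilon^{k-2}=1+\frac{t^2\sigma^2}{2(1-t\epsilon)},
\]
and (\ref{mgf}) follows from $1+u\le e^u$.

Doob's maximal inequality states that $\PP(\max_{k\le n}M_k\ge\lambda)\le\E[M_n]/\lambda$ for a nonnegative submartingale $(M_k)$ and $\lambda>0$. With $M_k=e^{tS_k/\sqrt n}$, it yields
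\[
\PP\Big(\max_{1\le k\le n}S_k\ge x\sigma\sqrt n\Big)\le\exp\bigg\{-t\sigma x+\frac{t^2\sigma^2}{2(1-t\epsilon)}\bigg\}.
\]
Put $s=\sqrt{1+2x\epsilon/\sigma}$ and choose $t=(1-1/s)/\epsilon$. Then $1-t\epsilon=1/s$ and $t\sigma=2x/(s(s+1))$, so the exponent equals
\[
-\frac{2x^2}{(s+1)^2}=-\frac{x^2}{1+s+x\epsilon/\sigma}.
\]
This proves (\ref{tail1}), and $s\le1+x\epsilon/\sigma$ gives (\ref{tail2}). Finally, (\ref{cond}) is unchanged when every $X_i$ is replaced by $-X_i$. \hfill$\Box$

\subsection{Case of differences with Gaussian tails}\label{sec22}

Because the argument uses no norm, it also applies to functions other than powers. Suppose that the expectations $\E[e^{X_i^2}]$ are bounded. Rio \cite[Corollary 2.2]{R09} obtained a bound of order $e^{-x\sqrt{2/e}}$ for $\PP(\max_{k\le n}|S_k|\ge x\sqrt n)$ as $x\to\infty$; see also \cite[Remark 2.1]{Fan}. Extremal weights raise the rate from $\sqrt{2/e}$ to $1$.

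\begin{theorem}\label{extra}
Suppose that $K=\frac1n\sum_{i=1}^n\E[e^{X_i^2}]$ is finite. Then, for $x>0$,
\[
\E\bigg[\cosh\frac{S_n}{\sqrt n}\bigg]\le\frac{eK}{2}
\qquad\text{and}\qquad
\PP\Big(\max_{1\le k\le n}|S_k|\ge x\sqrt n\Big)\le Ke^{1-x}.
\]
\end{theorem}

\noindent\emph{Proof.}
The function $h(y)=y\sinh y-2\cosh y$ is convex, since $h''(y)=y\sinh y$. For real $v$ and $y$, the inequality $1+u\le e^u$ gives
\begin{equation}\label{point}
v\cosh y-h(y)=\tfrac12(2+v-y)e^y+\tfrac12(2+v+y)e^{-y}\le e^{1+v}.
\end{equation}
All exponential moments of $\sum_i|X_i|$ are finite, so
\[
H(c)=\E[\cosh(c\cdot X)]-\frac e2\sum_{i=1}^nc_i^2\,\E[e^{X_i^2}]
\]
is smooth and may be differentiated under the expectation. Let $c$ maximize $H$ on the unit sphere. Then $\nabla H(c)=\mu c$ with
\[
\mu=c\cdot\nabla H(c)=2H(c)+\E[h(c\cdot X)].
\]
Define $j$ and $a$ as in the proof of Proposition \ref{prop}. Again $\partial_jH(a)=0$, so for some $b$ on the segment from $a$ to $c$,
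\[
\mu=\partial_j^2H(b)=\E\big[X_j^2\cosh(b\cdot X)-e^{1+X_j^2}\big]\le\E[h(b\cdot X)]\le\E[h(c\cdot X)].
\]
The first inequality is (\ref{point}). The second holds because $r\mapsto\E[h(a\cdot X+rc_jX_j)]$ is convex with zero derivative at $0$, and therefore nondecreasing on $[0,1]$.

Thus $H\le0$ on the sphere, and equal weights give the first bound. The second follows from Doob's inequality for $\cosh(S_k/\sqrt n)$ and from $\cosh x\ge e^x/2$. \hfill$\Box$

\end{document}
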